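\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Using label histograms and face packings to determine the embedding dimension needed to retrieve most top-$k$ sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedding of $n$ documents in $\R^d$ retrieves a set of $k$ documents if some query vector gives them the $k$ highest scores. Weller et al.~\cite{weller} left open how large $d$ must be when only most $k$-sets have to be retrieved. Without a margin we show that the answer is $2k(1-k/n)$ up to lower order terms. This follows from an exact extension of Cover's separability theorem to imbalanced labels. With a margin $\gamma\le c/\sqrt k$ and $n\ge k^2$, the answer has order $k+k\log n/\log(1/(\gamma\sqrt k))$. For fixed $d$ and $k$ we prove that the number of documents is at most $\gamma^{-(d/k-1)/2-o(1)}$, where the earlier packing bound allows $\gamma^{-d/k}$. We attain the new exponent whenever $k$ divides $d$.
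\end{abstract}

\section{Introduction}
Dense retrieval systems represent documents and queries by vectors and return the $k$ documents that have the largest inner products with the query. The dimension of the vectors limits which sets of documents can ever be returned, however the encoders are trained. There are several reasons to determine this limit precisely:
\begin{itemize}
\item Storage and search costs grow with the dimension. Weller et al.~\cite{weller} showed that the dimension constrains which top-$k$ sets can be represented, and they built a simple benchmark on which strong embedding models fail.
\item The same geometry governs multi-label classifiers with a low-rank output layer, where some sparse label sets cannot be predicted for any input~\cite{grivas}.
\item Cover's theorem~\cite{cover} states that for balanced random labels, all point sets in general position are equally likely to be linearly separable. Relevance labels are far from balanced. The probability then depends on the points, and one can ask which points are best.
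\end{itemize}

Existing theory concentrates on the requirement that \emph{every} $k$-set be retrievable. Dimension $2k$ suffices if arbitrarily small differences between scores are accepted~\cite{afr,grivas,wang}. If relevant and irrelevant scores must differ by $\gamma$, a packing argument gives $\binom nk\le(1+2/\gamma)^d$~\cite{weller}. Bangachev et al.~\cite{bangachev} showed that the best margin has order $k^{-1/2}$ and that dimension of order $k\log(n/k)$ is necessary and sufficient to reach it. They also gave bounds and constructions for smaller margins. A user, however, may well accept a system that fails on a few sets. Weller et al. name this setting, in which only a majority of the combinations is captured, as a problem for future work.

In this work we study that problem with and without a margin. Without a margin, we count the separable sets of all sizes at once and find the exact maximum of the generating function of this histogram. The result is a version of Cover's theorem for every class proportion, and it locates the dimension threshold for $k$-sets.

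With a margin, we determine the required dimension up to a constant factor, uniformly in $k$. For fixed $k$ we go further. For every positive integer $p$, a margin of order $n^{-2/p}$ requires exactly $(p+1)k$ dimensions, whereas the packing bound gives only $pk/2$. This lower bound also improves the packing bound when all sets have to be retrieved. Between these margins our upper and lower bounds differ by at most $k$ dimensions, and we do not close that gap.

Section~\ref{sec:prelim} fixes the notation and lists the classical facts we use. Section~\ref{sec:nomargin} treats retrieval without a margin and Section~\ref{sec:margin} retrieval with a margin. Section~\ref{sec:summary} compares the bounds. The proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, denote the Euclidean norm by $\|\cdot\|$ and assume $1\le k\le n/2$ throughout. An \emph{embedding} is a list $v_1,\dots,v_n$ of points in the closed unit ball of $\R^d$. Insisting on unit vectors would cost at most one more coordinate.

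\begin{definition}
A $k$-set $S\subset[n]$ is \emph{$\gamma$-retrievable}, for $\gamma>0$, if there is a query $q_S\in\R^d$ with $\|q_S\|\le1$ and
\begin{equation}
\label{eq:margin}
\min_{a\in S}\ip{q_S}{v_a}-\max_{b\notin S}\ip{q_S}{v_b}\ge\gamma .
\end{equation}
It is \emph{$0$-retrievable} if this holds for some $\gamma>0$. For $\phi\in(0,1]$, let $d_\phi(n,k,\gamma)$ be the least $d\ge1$ for which some embedding makes at least $\phi\binom nk$ of the $k$-sets $\gamma$-retrievable.
\end{definition}

Our subject is $d_\phi$ for fixed $\phi\in(0,1)$. Every lower bound on it is also a lower bound on $d_1$.

A set $S\subset[n]$ of any size is \emph{separable} if some affine function is positive at $v_a$ for $a\in S$ and negative at $v_b$ for $b\notin S$. For $k$-sets this is the same as being $0$-retrievable. Points are in \emph{general position} if any $d+1$ or fewer of them are affinely independent. Distinct points on the \emph{moment curve} $t\mapsto(t,t^2,\dots,t^d)$ have this property.

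We use the following known facts.
\begin{enumerate}
\item[(F1)] (Schl\"afli, Cover~\cite{cover}.) Any $n$ points in general position in $\R^d$ have exactly $2\sum_{j=0}^d\binom{n-1}j$ separable subsets.
\item[(F2)] (Upper Bound Theorem~\cite{mcmullen}.) Let $m>d$. In each dimension, the convex hull of $m$ points in general position in $\R^d$ has at most as many faces as the convex hull of $m$ points on the moment curve.
\item[(F3)] (John~\cite{john}.) Every origin-symmetric convex body $U\subset\R^D$ satisfies $E\subset U\subset\sqrt D\,E$ for some origin-symmetric ellipsoid $E$.
\item[(F4)] A ball of radius $R$ in $\R^D$ contains at most $(1+2R/\eta)^D$ points with pairwise distances at least $\eta$.
\end{enumerate}
We also use the elementary inequality
\begin{equation}
\label{eq:minty}
\|(x+y)-(x'+y')\|^2\ge4\ip{x-x'}{y-y'} .
\end{equation}

\section{Retrieval without a margin}
\label{sec:nomargin}
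\subsection{Background and previous results}
Affine functions restricted to the moment curve are the polynomials of degree at most $d$. A subset of points on this curve is therefore separable exactly when its indicator sequence changes value at most $d$ times. This classical observation~\cite{afr} gives $d_1(n,k,0)\le2k$.

For an arbitrary embedding, let $N_j$ be the number of separable sets of size $j$. We call $(N_0,\dots,N_n)$ the \emph{label histogram}. Dually, it counts the cells of an oriented hyperplane arrangement by their number of positive signs, so it is an activation histogram in the sense of Hinz~\cite{hinz}. Clarkson and Shor~\cite{cs} showed by random sampling that $N_0+\dots+N_k=O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ for fixed $d$. Wagner~\cite{wagner} showed that the moment curve is extremal up to an absolute constant for the corresponding count of vertices. We need a count of cells that stays accurate when $d$ grows with $n$.

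\subsection{Cover's theorem for imbalanced labels}
\begin{theorem}
\label{thm:cover}
Let $v_1,\dots,v_n\in\R^d$ and $\rho\in[0,1]$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(\rho)$ variables, and put $S=\{a:\xi_a=1\}$ and $Z=|\{a<n:\xi_a\ne\xi_{a+1}\}|$. Then
\[
\Prob(S\text{ is separable})\le\Prob(Z\le d),
\]
with equality for distinct points on the moment curve. Equivalently, the moment curve maximizes $\sum_jN_jz^j$ for every $z\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:cover}. We generate the labels by forcing some documents to be irrelevant and giving the others fair labels. Counting the separable labelings of the latter turns the question into one about the faces of a random subconfiguration, where (F2) applies.

For $\rho=1/2$ the right hand side is Cover's formula. In general $Z/n\to2\rho(1-\rho)$. Hence the largest storage capacity of a linear classifier, over all choices of inputs, is
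\[
\frac nd=\frac1{2\rho(1-\rho)} .
\]
For comparison, Gardner's calculation for random inputs~\cite{gardner} gives a capacity of order $1/(\rho\log(1/\rho))$ as $\rho\to0$.

\begin{example}
The moment curve does not maximize each entry of the histogram. For $d=2$ and $n=6$ it gives a convex hexagon, with histogram $(1,6,6,6,6,6,1)$. A regular pentagon together with its center has histogram $(1,5,5,10,5,5,1)$, so it has more separable $3$-sets. The difference of the generating functions is nevertheless $z(1-z)^2(1+3z+z^2)\ge0$.
\end{example}

\subsection{The threshold for sets of a given size}
\begin{corollary}
\label{cor:threshold}
Put $d_*=2k(1-k/n)$ and let $t\ge0$.
\begin{enumerate}
\item If $d<2k$, then at most a fraction $33k^2/n$ of the $k$-sets is separable.
\item If $d\le d_*-1-t$, then at most a fraction $6\sqrt k\,e^{-t^2/(12k)}$ is separable.
\item If $d\ge d_*+t$, then on the moment curve all but a fraction $6\sqrt k\,e^{-t^2/(12k)}$ is separable.
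\end{enumerate}
In particular, for fixed $\phi\in(0,1)$,
\[
d_\phi(n,k,0)=2k(1-k/n)+O\big(\sqrt{k\log(2k)}\big),
\]
and $d_\phi(n,k,0)=2k$ whenever $n>33k^2/\phi$.
\end{corollary}

For fixed $k$, the order $1/n$ in the first statement also follows from~\cite{cs}. The corollary shows that for a large corpus, retrieving one percent of the $k$-sets takes exactly as many dimensions as retrieving all of them.

\section{Retrieval with a margin}
\label{sec:margin}
\subsection{Motivation: the loss in packing only the queries}
The bound of~\cite{weller} uses that the queries of two different sets are at distance at least $\gamma$. It ignores that the documents have to change along with the query. Adding two instances of~\eqref{eq:margin} gives
\begin{equation}
\label{eq:monotone}
\Big\langle\sum_{a\in S}v_a-\sum_{a\in S'}v_a,\;q_S-q_{S'}\Big\rangle\ge2\gamma\,|S\setminus S'| .
\end{equation}
By~\eqref{eq:minty}, the points $q_S+\sum_{a\in S}v_a$ are therefore at distance of order at least $\sqrt\gamma$, which halves the exponent.

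\begin{lemma}
\label{lem:packing}
Suppose that a fraction $\phi$ of the $k$-sets is $\gamma$-retrievable in $\R^d$, and put $R=\sqrt{2k/\phi}$. Then $\gamma\le2R/k$, and for every $j\in[k]$,
\[
\frac\phi2\binom nk\le(kn)^{j-1}\Big(1+\sqrt{\frac{2R}{\gamma j}}\Big)^d .
\]
\end{lemma}

This is still wasteful, because it represents each set by a single point. If $S$ spans a face of the convex hull of the documents, the whole face can be packed, and this removes about $k$ dimensions from the count. A retrievable set need not span a face, and a face can be almost degenerate. The main step in Section~\ref{sec:exact} is to remove both obstacles when a positive fraction of all $k$-sets is retrievable.

\subsection{The order of the dimension for all \texorpdfstring{$k$}{k}}
Lemma~\ref{lem:packing} rules out margins larger than a multiple of $k^{-1/2}$. For smaller margins it has the right order.

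\begin{theorem}
\label{thm:order}
Fix $\phi\in(0,1)$. For $n\ge k^2$ and $0<\gamma\le2^{-52}/\sqrt k$,
\[
d_\phi(n,k,\gamma)=\Theta\Big(k+\frac{k\log n}{\log(1/(\gamma\sqrt k))}\Big),
\]
with implied constants that depend only on $\phi$.
\end{theorem}

For $\phi=1$, lower bounds of this type are in~\cite{weller,bangachev}. The matching upper bound comes from the following construction, in which we have not optimized the constants.

\begin{proposition}
\label{prop:hash}
For every integer $b\ge1$ and every $\varepsilon\in(0,1)$ there is a random embedding of dimension at most $26k\lceil\log_2(n/\varepsilon)/b\rceil$ in which each fixed $k$-set is $2^{-48b}/(11\sqrt k)$-retrievable with probability at least $1-\varepsilon$.
\end{proposition}

The guarantee holds for each set separately. It therefore covers every distribution of queries, and the embedding does not depend on that distribution. In particular, dimension $O(k)$ already gives a margin that is polynomial in $1/n$, with an exponent independent of $k$.

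\subsection{The exact dimension for fixed \texorpdfstring{$k$}{k}}
\label{sec:exact}
\subsubsection{Main result}
\begin{theorem}
\label{thm:exact}
Fix $k\ge1$ and $\phi\in(0,1)$.
\begin{enumerate}
\item For every $d\ge2k$ and $\delta>0$ there is $C=C(d,k,\phi,\delta)$ with the following property. If $0<\gamma\le1$ and a fraction $\phi$ of the $k$-sets of $n$ documents is $\gamma$-retrievable in $\R^d$, then
\[
n\le C\gamma^{-\frac{d-k}{2k}-\delta}.
\]
\item For every integer $p\ge1$ there is $c=c(p,k,\phi)>0$ such that $d_\phi(n,k,cn^{-2/p})\le(p+1)k$ for all $n$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:construction}. If $k$ divides $d$ and $d\ge2k$, they show that the largest possible corpus has size $\gamma^{-(d/k-1)/2+o(1)}$ as $\gamma\to0$. In terms of the dimension they read as follows.

\begin{corollary}
\label{cor:exact}
Fix $k$, $\phi\in(0,1)$, an integer $p\ge1$ and a real $\alpha>0$. With $c$ as above, for all sufficiently large $n$,
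\[
d_\phi(n,k,cn^{-2/p})=(p+1)k
\]
and
\[
k\max\{2,\,1+2/\alpha\}\le d_\phi(n,k,n^{-\alpha})\le k\big(2+\lfloor2/\alpha\rfloor\big).
\]
\end{corollary}

\begin{example}
Suppose that $99$ percent of all pairs of documents are to be retrievable. In dimensions $4$, $6$ and $8$, packing the queries allows corpora of order $\gamma^{-2}$, $\gamma^{-3}$ and $\gamma^{-4}$. The true sizes are $\gamma^{-1/2}$, $\gamma^{-1}$ and $\gamma^{-3/2}$, up to factors $\gamma^{o(1)}$. In dimension $3$ the corpus is bounded, however small the margin.
\end{example}

The lower bounds extend to shortlists that are passed on to a reranker. Suppose that, for a fraction $\phi$ of the $k$-sets, \eqref{eq:margin} holds after ignoring at most $K$ irrelevant documents. Choose $n'=\lfloor n/(2K)\rfloor\ge2k$ documents at random, and then a random $k$-set $S$ among them. The set $S$ is uniform in the whole corpus. Given $S$, each ignored document was chosen with probability at most $1/(2K)$. Hence $d\ge d_{\phi/2}(n',k,\gamma)$.

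\subsubsection{A note on earlier ideas}
Adding a point to its normal vector as in~\eqref{eq:minty} is Minty's parametrization of monotone operators~\cite{minty}. The resulting square root is familiar from the approximation of convex bodies~\cite{dudley}, and the case $k=1$ of Theorem~\ref{thm:exact} is classical in that language. The first step in Appendix~\ref{app:upper} is a form of dependent random choice~\cite{fox}. Proposition~\ref{prop:hash} combines a Bloom filter~\cite{bloom} with the trigonometric moment curve. The construction for Theorem~\ref{thm:exact} is related to Perles' problem of embedding a manifold so that any $k$ of its points span a face~\cite{kw}, and to its generic variant~\cite{lr}. Here only most $k$-sets have to span a face, but the gap between scores has to be quadratic in the distance.

\section{Summary}
\label{sec:summary}
We have studied the dimension needed to retrieve most top-$k$ sets. Without a margin it is $2k(1-k/n)$ up to lower order terms, because the moment curve maximizes the probability of separability for every class proportion. With a margin, Theorem~\ref{thm:order} gives its order uniformly in $k$. Table~\ref{tab:bounds} lists the bounds for fixed $d$ and $k$.

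\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Corpus size & Reference & Based on\\
\hline\hline
$O(\gamma^{-d/k})$ & \cite{weller} & packing queries\\
\hline
$O(\gamma^{-d/(2k)})$ & Lemma~\ref{lem:packing} & packing queries plus documents\\
\hline
at most $\gamma^{-(d/k-1)/2-o(1)}$ & Theorem~\ref{thm:exact}, part 1 & packing queries plus faces\\
\hline
$\Omega(\gamma^{-(\lfloor d/k\rfloor-1)/2})$ & Theorem~\ref{thm:exact}, part 2 & caps along the moment curve\\
\hline
\end{tabular}
\caption{Bounds on the largest corpus in which a fixed fraction $\phi\in(0,1)$ of the $k$-sets is $\gamma$-retrievable, for fixed $d\ge2k$ and $\gamma\to0$.}
\label{tab:bounds}
\end{table}

The last two exponents agree when $k$ divides $d$. We do not know the exponent for other $d>2k$. Our constructions with a margin leave out a small fraction of the sets, so we also do not claim that our lower bounds are attained for $\phi=1$.

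\appendix
\section{Proofs for retrieval without a margin}
\subsection{The maximal probability of separability}
\label{app:cover}
We begin with a standard count, obtained by inserting one hyperplane at a time.

\begin{lemma}
\label{lem:cells}
Let $\Omega$ be a non-empty open convex subset of a finite-dimensional real vector space. Let $f_1,\dots,f_m$ be linear functionals such that any of them with a common zero in $\Omega$ are linearly independent. Then the number of sign vectors in $\{-,+\}^m$ attained on $\Omega$ equals the number of sets $I\subset[m]$, including $\emptyset$, for which the $f_i$, $i\in I$, have a common zero in $\Omega$.
\end{lemma}
\begin{proof}
Both numbers are $1$ for $m=0$. If $f_m$ has no zero in $\Omega$, adding it changes neither number. Otherwise $H=\ker f_m$ is a hyperplane, and an open cell of $f_1,\dots,f_{m-1}$ in $\Omega$ is split in two exactly when it meets $H$. So the first number grows by the number of sign vectors of $f_1,\dots,f_{m-1}$ on $\Omega\cap H$. Their restrictions to $H$ inherit the hypothesis. By induction, the increase equals the number of admissible sets $I$ that contain $m$.
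\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Complements of separable sets are separable, so we may assume $\rho\le1/2$. Separable sets stay separable under small perturbations of the points, so we may assume general position.

Put each document into a set $T$ independently with probability $2\rho$, let $Y=[n]\setminus T$, and let $S$ be a uniformly random subset of $T$. Then $S$ has the required distribution. By (F1), the probability that $Y=\emptyset$ and $S$ is separable does not depend on the points.

Now fix $Y\ne\emptyset$ and let $\Omega$ be the set of affine functions that are negative on $Y$. A member of $\Omega$ is not identically zero, so it vanishes on at most $d$ of the points, and these are affinely independent. Lemma~\ref{lem:cells} thus applies to the evaluations at the points of $T$. It shows that the number of separable subsets of $T$ equals the number of $I\subset T$ on which some member of $\Omega$ vanishes. Dividing by $2^{|T|}$ and averaging over $Y$ gives
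\[
\Prob(Y\ne\emptyset,\ S\text{ separable})=\Prob\left(\begin{array}{c}Y\ne\emptyset,\text{ and some affine function}\\ \text{vanishes on }S\text{ and is negative on }Y\end{array}\right).
\]
On the right, condition on $X=S\cup Y$ and on $|S|=j<|X|$. Then $S$ is uniform among the $j$-subsets of $X$. If $j=0$ or $|X|\le d+1$, the affine function always exists. Otherwise it exists exactly when $S$ is the vertex set of a proper face of the simplicial polytope spanned by the points of $X$. By (F2), the number of such $j$-sets is largest on the moment curve.

The distribution of $(X,j)$ does not depend on the points, so the moment curve maximizes the probability of separability. On that curve, with the points numbered in order, $S$ is separable if and only if $Z\le d$. Finally, for $\rho<1$ the probability equals $(1-\rho)^n\sum_jN_jz^j$ with $z=\rho/(1-\rho)$.
\end{proof}

\subsection{Sets of a given size}
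\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
A binary sequence with fewer than $2k$ changes has at most $k-1$ runs of ones that touch neither end. It is determined by the starting points and lengths of these runs, together with the lengths of an initial and a final run of ones, which may be zero. For $d<2k$ and $0<z<1$, Theorem~\ref{thm:cover} therefore gives
\[
N_kz^k\le\frac1{(1-z)^2}\sum_{i=0}^{k-1}\binom ni\Big(\frac z{1-z}\Big)^i .
\]
Take $z=1/(k+2)$, so that $(1-z)^{-(k+1)}\le e$. Since $\binom ni\le(2k/n)^{k-i}\binom nk$, we obtain $N_k/\binom nk\le e\sum_{j=1}^kx^j$ with $x=2k(k+2)/n\le6k^2/n$. If $x\le1/2$ this is at most $2ex\le33k^2/n$. Otherwise the first statement is trivial.

For the other two statements take $\rho=k/n$. Stirling's formula gives $\Prob(|S|=k)\ge(8k)^{-1/2}$, and conditionally on this event $S$ is a uniform $k$-set. Hence the separable fraction is at most $\sqrt{8k}\,\Prob(Z\le d)$. On the moment curve, the non-separable fraction is at most $\sqrt{8k}\,\Prob(Z>d)$.

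The mean of $Z$ lies in $[d_*-1,d_*]$. Splitting the positions by parity writes $Z$ as a sum of two binomial variables, each of mean at most $k$. For $t\le2k$, Chernoff's inequality bounds the probability that one given summand deviates from its mean by $t/2$ in a given direction by $e^{-t^2/(12k)}$. Both statements follow, since $2\sqrt8<6$. For $t>2k$, the second statement is vacuous and in the third all $k$-sets are separable.
\end{proof}

\section{Proofs for retrieval with a margin}
\subsection{The order of the dimension}
\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Let $\bar v$ be the mean of the documents and put $x_S=\sum_{a\in S}(v_a-\bar v)$. For a uniform $k$-set,
\[
\mathbb E\|x_S\|^2=\frac{k(n-k)}{n-1}\cdot\frac1n\sum_a\|v_a-\bar v\|^2\le k .
\]
By Markov's inequality, at least $\frac\phi2\binom nk$ of the $\gamma$-retrievable sets have $\|x_S\|\le R$. Any one of them gives $R\ge\ip{q_S}{x_S}\ge\gamma k(n-k)/n\ge\gamma k/2$.

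At most $(kn)^{j-1}$ sets can be reached from a given set by fewer than $j$ exchanges. So we can greedily select at least $\frac\phi2\binom nk(kn)^{1-j}$ of the above sets such that $|S\setminus S'|\ge j$ for any two of them. The points $q_S+x_S/R$ have norm at most $2$. By~\eqref{eq:minty} and~\eqref{eq:monotone}, their squared distances are at least $8\gamma j/R$. Now apply (F4).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hash}]
Put $m=\lceil\log_2(n/\varepsilon)/b\rceil$, $B=\lceil k/b\rceil$ and $T=\min\{6b,k\}$. Then $B(2T+1)\le26k$ and $B(T+1)\le14k$. The coordinates form $m$ tables, each with $B$ buckets of $2T+1$ coordinates. Independently for every table and every document $a$, choose a uniform bucket and a uniform angle $\theta_a$. Write
\[
(1,\cos\theta_a,\sin\theta_a,\dots,\cos T\theta_a,\sin T\theta_a)
\]
into that bucket and zeros into the rest of the table. Each document vector has squared norm $m(T+1)$.

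Fix $S$. Consider a bucket, and let $S_0$ be the set of documents of $S$ that chose it. If $|S_0|>T$, the query is zero on this bucket. Otherwise it is the coefficient vector of the trigonometric polynomial $-P$, where
\[
P(\theta)=\prod_{a\in S_0}\sin^2\frac{\theta-\theta_a}2
\]
and the empty product is $1$. Since $0\le P\le1$, Parseval's identity shows that the whole query has squared norm at most $2mB$. Documents in $S$ have score $0$, and each table makes a non-positive contribution to every score.

Fix a document $c\notin S$. Say that a table \emph{fails} if its contribution to the score of $c$ exceeds $-2^{-48b}$. For the bucket of $c$, the size $|S_0|$ is binomial with mean at most $b$, so $\Prob(|S_0|>T)\le2^{-6b}$ by Chernoff's inequality. For a uniform angle $\theta$ we have $\mathbb E|\sin(\theta/2)|^{-1/2}\le\int_0^1x^{-1/2}\,dx=2$. Given $S_0$ with $|S_0|\le T$, Markov's inequality for $P(\theta_c)^{-1/4}$ therefore yields
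\[
\Prob\big(P(\theta_c)<2^{-48b}\big)\le2^{T-12b}\le2^{-6b}.
\]
So the tables fail independently, each with probability at most $2^{-5b}$. The probability that at least half of them fail is at most $2^m2^{-5bm/2}\le2^{-bm}\le\varepsilon/n$.

With probability at least $1-\varepsilon$, every $c\notin S$ thus has score at most $-\frac m22^{-48b}$. The product of the two norm bounds is at most $m\sqrt{28k}$. Normalizing gives the claimed margin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Write $\Lambda=\log_2(1/(\gamma\sqrt k))\ge52$. For the upper bound, apply Proposition~\ref{prop:hash} with $\varepsilon=1-\phi$ and $b=\lfloor(\Lambda-4)/48\rfloor$, which is a positive integer of order $\Lambda$. The expected retrievable fraction is at least $\phi$, so some outcome achieves it.

For the lower bound, apply Lemma~\ref{lem:packing} with $j=\lceil k/6\rceil$. Since $n\ge k^2$, we have $\binom nk\ge n^{k/2}$ and $(kn)^{j-1}\le n^{k/4}$. Hence $\frac k4\log_2n\le\log_2(2/\phi)+O(d\Lambda)=O(d\Lambda)$. Corollary~\ref{cor:threshold}, together with $d\ge1$, also gives $k=O(d)$.
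\end{proof}

\subsection{Packing faces}
\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 1]
Put $D=d+1$, $\kappa=\delta/D$ and $w=\gamma^\kappa$. The letters $c$ and $C$ denote positive constants that depend only on $d,k,\phi,\delta$. Decreasing $\gamma$ preserves the hypothesis. At the cost of a constant factor we may therefore assume $\gamma\le1/4$ and $Dw\le\gamma^{\kappa/2}$.

For a $\gamma$-retrievable set $S$, let $\theta_S$ be the midpoint of the gap in~\eqref{eq:margin}. Define $x_a=(v_a,1)$ and $u_S=(q_S,-\theta_S)$ in $\R^D$. Then
\begin{equation}
\label{eq:signs}
\gamma/2\le|\ip{u_S}{x_a}|\le2,\qquad\ip{u_S}{x_a}>0\iff a\in S .
\end{equation}
Color the documents at random with $k$ colors. For some coloring, the family $\F$ of $\gamma$-retrievable sets with one document of each color has size at least $cn^k$. We write its members as tuples $S=(a_1,\dots,a_k)$, where $a_i$ has color $i$.

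\medskip\noindent\emph{Step 1: choosing a scale for each color.}
Let $A_i(\F)$ be the set of $i$-th entries of members of $\F$, and put
\[
s_i(\F)=\max\big\{|\ip{u_S}{x_a}|:S\in\F,\ a\in A_i(\F)\big\}\in[\gamma/2,2].
\]
These numbers do not increase when we pass to a subfamily. Two tuples, possibly equal, are \emph{$i$-neighbors} if they agree outside position $i$. Call $S\in\F$ \emph{$i$-flat} if
\[
|\ip{u_{S'}}{x_{a_i}}|\le w\,s_i(\F)\quad\text{for every $i$-neighbor $S'\in\F$ of $S$.}
\]
We claim that if $\beta n^k>0$ tuples are $i$-flat, then some $\F'\subset\F$ satisfies
\begin{equation}
\label{eq:refine}
|\F'|\ge\frac{\beta^{D+1}}{D+1}n^k\qquad\text{and}\qquad s_i(\F')\le Dw\,s_i(\F).
\end{equation}

For $\omega\in[n]^{k-1}$, let $N(\omega)$ be the set of documents whose insertion into $\omega$ at position $i$ gives an $i$-flat tuple. By Jensen's inequality there are at least $\beta^{D+1}n^{k+D}$ sequences $(\omega,b_0,\dots,b_D)$ with all $b_j\in N(\omega)$. Among any $D+1$ vectors in $\R^D$, one is a linear combination of the others with coefficients in $[-1,1]$: divide a linear dependence by its largest coefficient in absolute value. By symmetry, $x_{b_0}$ is such a combination of $x_{b_1},\dots,x_{b_D}$ for at least a fraction $1/(D+1)$ of the sequences.

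Fix the value of $(b_1,\dots,b_D)$ that occurs most often among these sequences, and let $\F'$ consist of the corresponding tuples $(\omega,b_0)$. This family has the size stated in~\eqref{eq:refine}. Each $S'=(\omega,b_0)\in\F'$ is an $i$-neighbor of the $i$-flat tuples $(\omega,b_j)$, so $|\ip{u_{S'}}{x_{b_j}}|\le w\,s_i(\F)$ for $j=1,\dots,D$. Every $x_a$ with $a\in A_i(\F')$ is a combination of these $D$ fixed vectors with coefficients in $[-1,1]$. This proves~\eqref{eq:refine}.

As long as at least $|\F|/(2k)$ tuples are $i$-flat for some $i$, replace $\F$ by $\F'$. Each replacement multiplies one of the $s_i$ by at most $\gamma^{\kappa/2}$, so there are at most $4k/\kappa$ replacements. This number does not depend on $n$ or $\gamma$. We end with a family $\F$ of size at least $cn^k$ in which at least half of the tuples are not $i$-flat for any $i$.

\medskip\noindent\emph{Step 2: normalization.}
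Let $A=\bigcup_iA_i(\F)$. We may assume $|A|>2k$, since otherwise $n\le C$. Divide $x_a$ by $s_i(\F)$ for each $a\in A_i(\F)$. The signs in~\eqref{eq:signs} are unchanged, and now
\[
\gamma/4\le|\ip{u_S}{x_a}|\le1\qquad(S\in\F,\ a\in A).
\]
Regard the $x_a$ as linear functionals on the span of the $u_S$, and apply (F3) to the convex hull of the vectors $\pm u_S$ in that span. We obtain new coordinates, padded with zeros to length $D$, in which all these inner products are unchanged and
\[
\|x_a\|\le1,\qquad\|u_S\|\le\sqrt D .
\]

Call $a\in A$ \emph{exceptional} if $\ip{u_S}{x_a}>w/(2k)$ for some $S\in\F$. This $S$ contains $a$, so every other $a'\in A$ of the same color has $\ip{u_S}{x_{a'}}<0$. It follows that $\|x_a-x_{a'}\|>w/(2k\sqrt D)$. By (F4) there are at most $Cw^{-D}=C\gamma^{-\delta}$ exceptional documents, and they occur in at most $C\gamma^{-\delta}n^{k-1}$ tuples. If this number exceeds $|\F|/4$, then $n\le C\gamma^{-\delta}$ and we are done. Otherwise at least $|\F|/4$ tuples contain no exceptional document and are not $i$-flat for any $i$. We call these tuples \emph{good}.

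\medskip\noindent\emph{Step 3: turning good tuples into faces.}
Let $S=(a_1,\dots,a_k)$ be good. For each $i$ choose an $i$-neighbor $S^i\in\F$ with $|\ip{u_{S^i}}{x_{a_i}}|>w$. Since $a_i$ is not exceptional, this inner product is negative. Hence the $i$-th entry $b_i$ of $S^i$ differs from $a_i$. The numbers $M_{ij}=\ip{u_{S^i}}{x_{a_j}}$ and $h_j=\ip{u_S}{x_{a_j}}$ satisfy
\[
M_{ii}<-w,\qquad0<M_{ij}\le\frac w{2k}\quad(i\ne j),\qquad0<h_j\le\frac w{2k}.
\]
This has two consequences. First, let $\lambda\in\R^k$ and choose $i$ with $|\lambda_i|$ maximal. Taking the inner product with $u_{S^i}$ shows that
\begin{equation}
\label{eq:fat}
\Big\|\sum_{j=1}^k\lambda_jx_{a_j}\Big\|\ge\frac w{2\sqrt D}\max_j|\lambda_j| .
\end{equation}
Second, the map with components
\[
t\mapsto\frac{h_j+\sum_{i\ne j}t_iM_{ij}}{|M_{jj}|},\qquad j\in[k],
\]
sends $[0,1]^k$ to itself and is a contraction in the maximum norm. Let $t$ be its fixed point and put $\tilde u=u_S+\sum_it_iu_{S^i}$. Then $\ip{\tilde u}{x_{a_j}}=0$ for all $j$, and $\|\tilde u\|\le(k+1)\sqrt D$.

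A document $a\in A$ outside $S\cup\{b_1,\dots,b_k\}$ belongs to none of $S,S^1,\dots,S^k$, so $\ip{\tilde u}{x_a}\le-\gamma/4$. Such a document exists, so $\tilde u\ne0$. With $e_S=\tilde u/\|\tilde u\|$ and $\eta^2=\gamma/(4(k+1)\sqrt D)$, we have $\ip{e_S}{x_a}\le-\eta^2$ for all these documents.

It remains to dispose of the documents $b_i$, which depend on $S$. Mark each document independently with probability $1/2$. Keep a good tuple if all its $a_i$ are marked and none of its $b_i$ is. This happens with probability $4^{-k}$. For some marking, the family $\mathcal G$ of kept tuples therefore has size at least $cn^k$. For $S,S'\in\mathcal G$,
\begin{equation}
\label{eq:face}
\ip{e_S}{x_a}=0\quad(a\in S),\qquad\ip{e_S}{x_a}\le-\eta^2\quad(a\in S'\setminus S).
\end{equation}

\medskip\noindent\emph{Step 4: packing.}
Put $\sigma=2\sqrt D\,\eta/w$ and take a grid of spacing $\sigma$ in $[1,2]^{k+1}$ with at least $\sigma^{-(k+1)}$ points. For $S\in\mathcal G$ and a grid point $\lambda=(\lambda_0,\dots,\lambda_k)$, define
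\[
z(S,\lambda)=x+y,\qquad x=\sum_{j=1}^k\lambda_jx_{a_j},\qquad y=\lambda_0e_S .
\]
These points have norm at most $2(k+1)$. We check that any two of them are at distance at least $\eta$. For the same tuple and different grid points, this follows from~\eqref{eq:fat} and the orthogonality of $e_S$ to the $x_{a_j}$. For different tuples, \eqref{eq:face} gives
\[
\ip{x-x'}{y-y'}=-\ip x{y'}-\ip{x'}y\ge2\eta^2,
\]
and~\eqref{eq:minty} applies. By (F4), $|\mathcal G|\,\sigma^{-(k+1)}\le C\eta^{-D}$. Therefore
\[
n^k\le Cw^{-(k+1)}\gamma^{-(d-k)/2}.
\]
Since $w^{-(k+1)/k}\le w^{-D}=\gamma^{-\delta}$, the proof is complete.
\end{proof}

\subsection{The matching construction}
\label{app:construction}
\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 2]
Let $B=\lceil k^2/(1-\phi)\rceil$, $\mu(t)=(t,\dots,t^{2k})$ and $\nu(t)=(1,t,\dots,t^{k-1})$. For $g\in[B]$ define the linear map $G_g:\R^{p+1}\to\R^{(p+1)k}$ by
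\[
G_g(y_0,\dots,y_p)=\big(y_0\mu(g)+y_1\mu'(g),\ y_2\nu(g),\ \dots,\ y_p\nu(g)\big).
\]
A vector $q\in\R^{(p+1)k}$ lists the coefficients of a polynomial $Q$ of degree at most $2k$ with $Q(0)=0$, and of polynomials $Q_2,\dots,Q_p$ of degree less than $k$. In these terms
\[
G_g^{\top}q=\big(Q(g),Q'(g),Q_2(g),\dots,Q_p(g)\big).
\]
Let $I\subset[B]$ have $k$ elements and let vectors $y^g\in\R^{p+1}$, $g\in I$, be given. By Hermite interpolation there is a unique $q$ with $G_g^{\top}q=y^g$ for all $g\in I$, and it depends linearly on the $y^g$.

If all $y^g$ equal $e=(1,0,\dots,0)$, then $Q_2=\dots=Q_p=0$ and
\[
Q(t)=1-\prod_{g\in I}(1-t/g)^2 .
\]
In this case $\ip q{G_he}=Q(h)<1$ for every $h\in[B]\setminus I$. There are finitely many pairs $(I,h)$. By continuity, there are a cap $U$ around $e$ in the unit sphere of $\R^{p+1}$ and constants $c_1,C_1>0$, depending only on $p,k,\phi$, such that whenever all $y^g$ lie in $U$,
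\begin{equation}
\label{eq:others}
\|q\|\le C_1\qquad\text{and}\qquad\ip q{G_hy}\le1-c_1\quad(h\notin I,\ y\in U).
\end{equation}

The cap has dimension $p$, so it contains $\lceil n/B\rceil$ points with pairwise distances at least $c_2n^{-1/p}$, for some $c_2=c_2(p,k,\phi)>0$. Divide the documents into $B$ groups of size at most $\lceil n/B\rceil$. Embed the documents of group $g$ as $G_gy$, using distinct points $y$ from this set.

Let $S$ have one document $G_gy^g$ in each of $k$ different groups $g\in I$, and take the query $q$ above. The documents of $S$ have score $1$. Any other document $G_gy$ with $g\in I$ has score
\[
\ip{y^g}y=1-\tfrac12\|y^g-y\|^2\le1-\tfrac12c_2^2n^{-2/p},
\]
and the remaining groups are covered by~\eqref{eq:others}. Scaling documents and queries into the unit ball costs a constant factor. Finally, a uniform $k$-set has two documents in the same group with probability at most $\binom k2/B\le1-\phi$.
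\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For large $n$, Corollary~\ref{cor:threshold} excludes $d<2k$. Suppose $2k\le d<k(1+2/\alpha)$. Then $\alpha\big(\frac{d-k}{2k}+\delta\big)<1$ for some $\delta>0$. For large $n$, the first part of Theorem~\ref{thm:exact} thus excludes every margin that is a fixed multiple of $n^{-\alpha}$. This gives both lower bounds, the first one with $\alpha=2/p$. The upper bounds come from the second part of the theorem, which for the margin $n^{-\alpha}$ we apply with $p=\lfloor2/\alpha\rfloor+1$.
\end{proof}

\end{document}
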